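\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\AuD}{\overline{\Delta}_{\mathrm{D}}}

\begin{document}

\title{Age upon Decisions with Periodic Updates and Exponential Service: A Short Proof by\\ Counting the Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends updates to a monitor through a stable first-come-first-served queue, and the monitor acts on the latest update at given decision epochs. Dong, Chen, Liu, Fan, and Letaief computed the average \textit{age upon decisions (AuD)} for periodic updates, exponential service, and periodic decisions that are synchronized with the updates and made at an integer multiple of their rate. We give a short proof of their theorem that assumes no result of queueing theory. It reads the age off the backlog and finds the law of the backlog from one Poisson generating function. In the same model, we show that 1) the proof covers every offset between decisions and updates, and corrects the offset formula in their arXiv paper; 2) the best offset has a closed form; 3) the best offset gives a strictly smaller average AuD than independent Poisson decisions, and zero offset gives a strictly larger one. For completeness, we also prove their formula for independent Poisson decisions when the queue has a stationary ergodic steady state.
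\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{onitoring} and control in the Internet of Things depend on measurements that lose their value with time. The \textit{age of information (AoI)} tracks this loss: at each instant, it records how long ago the monitor's newest update was generated \cite{Kaul}. Often the monitor consults its data only now and then. The \textit{age upon decisions (AuD)} is the AoI sampled at those epochs \cite{Dong18}.

Dong \textit{et al.} \cite{Dong19} asked whether the decision epochs should be random or periodic. As in their paper, we append a fourth letter to Kendall's notation to describe the decisions, $M$ for Poisson and $D$ for periodic. Their Theorem~1 treats $G/G/1/M$ systems. Their Theorem~2, which we regard as the main result, gives the average AuD of a $D/M/1/D$ system in which every arrival epoch is also a decision epoch. It implies that such a schedule loses to a Poisson one. Their Theorem~3 concerns decisions shifted by an offset. Our three theorems are numbered correspondingly, and all references to \cite{Dong19} are to its arXiv text.

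\subsection{Motivations}
The formula in \cite[Theorem 2]{Dong19} has two terms, but its proof is long. It groups the decisions by inter-departure interval and separates the updates that find the server busy from those that find it idle. It then computes the density of a residual inter-decision time and two moments of each of three decision counts. Most of the resulting terms cancel. The offset requires a second calculation of the same kind.

We instead group the decisions by their \textit{phase}, the time since the last arrival. This helps for two reasons.
\begin{itemize}
\item At a fixed phase, the age is an affine function of the number of updates in the system.
\item Subtracting an independent Poisson variable from a geometric one multiplies its upper tail by a constant.
\end{itemize}

\subsection{Main Contributions}
The following statements concern stable $D/M/1/D$ systems whose decision rate is an integer multiple of the arrival rate.
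\begin{itemize}
\item \textit{Short proof:} We prove \cite[Theorem 2]{Dong19} for all its parameter values, as an almost sure limit. The whole argument is Appendix~\ref{apx:periodic}. It uses no system times, inter-departure times, case distinction, or second moments. The only theorem it quotes is the ergodic theorem for Markov chains.
\item \textit{Arbitrary offsets:} The same argument gives the average AuD for every offset. For equal arrival and decision rates, it shows that the expression in \cite[Theorem 3]{Dong19} is strictly too large throughout its stated range.
\item \textit{Explicit optimal offset:} The minimizing offset, which is sought iteratively in \cite{Dong19}, is obtained in closed form, together with its gain over Poisson decisions.
\end{itemize}
We do not revisit the missing probabilities or the numerical optimization of arrival laws in \cite{Dong19}.

\subsection{Organization}
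Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:random} treats general arrivals with Poisson decisions. Section~\ref{sec:periodic} states the results for periodic arrivals and compares the schedules. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs of the theorems.

\section{Related Work}\label{sec:related}
Kaul \textit{et al.} \cite{Kaul} computed the average AoI of several queues, including $D/M/1$, from the area under the age curve. Inoue \textit{et al.} \cite{Inoue} found a general formula for the stationary distribution of AoI, and Talak \textit{et al.} \cite{Talak} studied when periodic arrivals minimize its average. These results average over all times, so they do not distinguish one phase from another.

AuD was introduced in \cite{Dong18}. After \cite{Dong19}, it was studied for Poisson arrivals with general service in \cite{Bao}, where periodic decisions are handled by an approximation, and for bufferless systems in \cite{Chen}. A closely related metric is the age at query instants \cite{Holm}. We know of no published proof of \cite[Theorem 2]{Dong19} other than the original.

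The work closest to our argument is that of Champati \textit{et al.} \cite[Lemma 2]{Champati}. For periodic arrivals, they observed that the age exceeds a threshold exactly when a certain tagged update is still undelivered. Our identity \eqref{eq:age} is the counting form of this observation. One could already shorten the proof in \cite{Dong19} with their lemma. That route first derives the geometric queue length at arrivals, converts it into the exponential law of the system time, converts this into the tail of the age, and then applies an ergodic theorem. Our proof removes both conversions: the single line \eqref{eq:tail} verifies the geometric law and gives the law at every phase.

The queueing facts that emerge along the way are known. The geometric trial solution for $G/M/1$ is classical \cite{Kendall}. Haviv and Kerner \cite{Haviv} showed that, given a busy server, the queue length is independent of the time since the last arrival, which is the product form visible in \eqref{eq:tail}. Likewise, Theorem~\ref{thm:poisson} is an instance of the principle that Poisson arrivals see time averages \cite{Wolff}. Its proof below condenses the one in \cite{Dong19} and makes the convergence explicit, and we claim no new idea for it.

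\section{System Model}\label{sec:model}
Updates arrive at rate $\lambda$ at a single server of rate $\mu$. The buffer is unlimited and service is first-come-first-served. Update $k\geq1$ is generated at $t_k$, requires service time $S_k>0$, and reaches the monitor at $t_k'$. Decisions take place at epochs $\tau_1<\tau_2<\cdots$ with rate $\nu$. We set $t_0=t_0'=0$, so that the monitor always holds an update. This convention affects only finitely many decisions. Following \cite{Dong19}, we write
\[
X_k=t_k-t_{k-1},\quad T_k=t_k'-t_k,\quad Y_k=t_k'-t_{k-1}'
\]
for the inter-arrival, system, and inter-departure times.

Two assumptions are in force throughout.
\begin{itemize}
\item[A1] The load $\rho=\lambda/\mu$ lies in $(0,1)$.
\item[A2] The decision epochs are independent of the arrival and service times.
\end{itemize}

\begin{definition}[AoI and AuD \cite{Kaul,Dong18}]
Let $N_{\mathrm U}(t)=\max\{k:t_k'\leq t\}$. The AoI at time $t$ is
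\[
\Delta(t)=t-t_{N_{\mathrm U}(t)},
\]
and the AuD of decision $j$ is $\Delta(\tau_j)$. Their averages are
\[
\overline{\Delta}=\lim_{t\to\infty}\frac1t\int_0^t\Delta(y)\,\mathrm{d}y,\qquad
\AuD=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\Delta(\tau_j).
\]
\end{definition}

Each formula below asserts that the limit exists almost surely and has the stated value.

\section{Average AuD with Random Arrivals}\label{sec:random}
The formula for Poisson decisions involves steady-state moments. We say that the queue \textit{has a stationary ergodic steady state} if, almost surely, $(T_{k-1},Y_k)$ agrees for all large $k$ with a stationary ergodic sequence for which $0<\E[Y_k]<\infty$. Expectations refer to that sequence. By Loynes' theorem \cite{Loynes}, \cite[Ch.~2]{BB}, this holds whenever $(X_k,S_k)$ is stationary and ergodic with finite means $1/\lambda>1/\mu$. In particular, it holds for every stable queue with independent and identically distributed (i.i.d.) input.

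\begin{theorem}[{\cite[Theorem 1]{Dong19}}]\label{thm:poisson}
If the queue of a $G/G/1/M$ system has a stationary ergodic steady state, then for every decision rate $\nu>0$,
\begin{equation}\label{eq:poisson}
\AuD=\overline{\Delta}=\frac{\E[Y_k^2]+2\E[T_{k-1}Y_k]}{2\E[Y_k]},
\end{equation}
where the value $+\infty$ is allowed.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{apx:poisson}.
\end{IEEEproof}

This theorem supplies the benchmark for periodic decisions. It is not used in the proof of Theorems~\ref{thm:sync} and~\ref{thm:offset}.

\section{Average AuD with Periodic Arrivals}\label{sec:periodic}
In this section, $t_k=k/\lambda$ and the service times are i.i.d.\ exponential with rate $\mu$. The function $r\mapsto e^{-(1-r)/\rho}-r$ is strictly convex, is positive at $0$, and vanishes at $1$ with slope $1/\rho-1>0$. It therefore has exactly one zero $\rho_1$ in $(0,1)$. With $\theta=\mu(1-\rho_1)$, the defining equation reads
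\begin{equation}\label{eq:root}
\rho_1=e^{-\theta/\lambda}.
\end{equation}

Periodic decisions are made at
\begin{equation}\label{eq:epochs}
\tau_j=\delta+\frac j\nu,\qquad \nu=m_0\lambda,\qquad 0\leq\delta<\frac1\nu,
\end{equation}
where $m_0$ is a positive integer and $\delta$ is the \textit{offset}. The system is \textit{synchronous} if $\delta=0$. Table~\ref{tab:notation} collects the abbreviations, all of which except $\theta$ and $x$ are those of \cite{Dong19}.

\begin{table}[h]
\caption{Notations}\label{tab:notation}
\centering
\begin{tabular}{l|l}
\toprule
$\theta=\mu(1-\rho_1)$ & $x=\theta/(2\nu)$\\
$w_1=e^{-\theta/\nu}$ & $u_1=e^{-\theta\delta}$\\
$\rho_0=e^{-\mu/\lambda}$ & $u_0=e^{-\mu\delta}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Average AuD of Synchronous D/M/1/D Systems}

\begin{theorem}[{\cite[Theorem 2]{Dong19}}]\label{thm:sync}
For $0<\lambda<\mu$ and every positive integer $m_0$, the synchronous $D/M/1/D$ system with $\nu=m_0\lambda$ has
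\begin{equation}\label{eq:sync}
\AuD=\frac{1+m_0}{2\nu}+\frac{w_1}{\nu(1-w_1)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{apx:periodic}.
\end{IEEEproof}

The theorem yields the $D/M/1$ average AoI of \cite{Kaul} and the comparison drawn in \cite{Dong19}.

\begin{corollary}\label{cor:sync}
For $0<\lambda<\mu$, the average AuD of the $D/M/1/M$ system is
\begin{equation}\label{eq:dm1m}
\overline{\Delta}=\frac1{2\lambda}+\frac1\theta
\end{equation}
at every decision rate. The synchronous average \eqref{eq:sync} decreases strictly to this value as $m_0\to\infty$.
\end{corollary}

\begin{IEEEproof}
Since $w_1=e^{-2x}$, the right side of \eqref{eq:sync} equals
\[
\frac1{2\lambda}+\frac{x\coth x}{\theta}.
\]
The function $x\coth x$ tends to $1$ as $x\downarrow0$, and its derivative $(\sinh 2x-2x)/(2\sinh^2x)$ is positive. This gives the monotonicity and the limit.

Next, $\Delta(t)-t$ is nonincreasing. For the synchronous epochs and $\tau_j\leq t\leq\tau_{j+1}$, we thus have
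\[
\Delta(\tau_{j+1})-1/\nu\leq\Delta(t)\leq\Delta(\tau_j)+1/\nu.
\]
By Theorem~\ref{thm:poisson}, $\overline{\Delta}$ exists and equals the average AuD under Poisson decisions. The last display places it within $1/\nu$ of \eqref{eq:sync} for every $m_0$, and \eqref{eq:dm1m} follows.
\end{IEEEproof}

\subsection{Decision Scheduling in Asynchronous D/M/1/D Systems}

\begin{theorem}\label{thm:offset}
For $0<\lambda<\mu$ and every positive integer $m_0$, the $D/M/1/D$ system with $\nu=m_0\lambda$ and offset $\delta\in[0,1/\nu)$ has
\begin{equation}\label{eq:offset}
\AuD=\delta+\frac{m_0-1}{2\nu}+\frac{u_1}{\nu(1-w_1)}.
\end{equation}
In particular, for $\nu=\lambda$,
\begin{equation}\label{eq:offset1}
\AuD=\delta+\frac{u_1}{\lambda(1-\rho_1)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{apx:periodic}.
\end{IEEEproof}

Formula \eqref{eq:offset1} disagrees with \cite[Theorem 3]{Dong19}, which gives, for $\nu=\lambda$ and $0<\delta<1/\lambda$, the value
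\begin{equation}\label{eq:printed}
\delta+\frac{(1-\rho_0)u_1^2+(1-\rho_1)(1-u_0)u_1}{\lambda(1-\rho_1)(1-\rho_0)}.
\end{equation}
As $u_1=u_0^{1-\rho_1}$, subtracting \eqref{eq:offset1} from \eqref{eq:printed} leaves $u_1g(u_0)/\big(\lambda(1-\rho_1)(1-\rho_0)\big)$, where
\[
g(u)=(1-\rho_1)(1-u)-(1-\rho_0)(1-u^{1-\rho_1}).
\]
This function is strictly concave and vanishes at $\rho_0$ and at $1$, while $\rho_0<u_0<1$. Hence \eqref{eq:printed} is too large for every such $\delta$. We add two observations.

\begin{itemize}
\item[i)] There is an independent check. Averaging over a uniform offset should return the average AoI known from \cite{Kaul}. By \eqref{eq:root}, the mean of \eqref{eq:offset1} over $\delta\in(0,1/\lambda)$ is exactly \eqref{eq:dm1m}. The mean of \eqref{eq:printed} is therefore larger than \eqref{eq:dm1m}.
\item[ii)] In the case $X_k\leq T_{k-1}$, the derivation of \eqref{eq:printed} factors the expectation of a product of two variables. One is the time from $t_{k-1}$ to the first decision after $t_{k-1}'$, and the other is the number of decisions during $Y_k$. With an offset, they are dependent. When the first equals $1/\lambda+\delta$, that decision comes at most $\delta$ after $t_{k-1}'$, whereas otherwise the gap ranges up to $1/\lambda$.
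\end{itemize}

The qualitative conclusion of \cite{Dong19}, that a well-chosen offset beats Poisson decisions, remains true. It holds for every stable load and every $m_0$.

\begin{corollary}\label{cor:offset}
Under the assumptions of Theorem~\ref{thm:offset}, the unique optimal offset and the resulting average AuD are
\[
\delta^*=\frac1{2\nu}-\gamma,\qquad
\AuD^{\,*}=\frac1{2\lambda}+\frac1\theta-\gamma,
\]
where
\[
\gamma=\frac1\theta\ln\frac{\sinh x}{x}\in\Big(0,\frac1{2\nu}\Big).
\]
For $\nu=\lambda$, these become $\delta^*=\theta^{-1}\ln(1/\rho)$ and $\AuD^{\,*}=\delta^*+1/\theta$.
\end{corollary}

\begin{IEEEproof}
The right side of \eqref{eq:offset} is strictly convex in $\delta$. Its derivative vanishes when
\[
e^{-\theta\delta}=\frac{\nu(1-w_1)}{\theta}=e^{-x}\,\frac{\sinh x}{x},
\]
that is, at $\delta^*$. There the last term of \eqref{eq:offset} equals $1/\theta$, which gives $\AuD^{\,*}$. The inequalities $1<(\sinh x)/x<e^x$ give the range of $\gamma$, so $\delta^*$ is admissible. For $\nu=\lambda$, we have $w_1=\rho_1$ and $\nu(1-w_1)/\theta=\rho$.
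\end{IEEEproof}

\subsection{Numerical Results}
Table~\ref{tab:values} evaluates the formulas at $\lambda=1$ and $\mu=2$, where $\rho_1\approx0.2032$ and $\theta\approx1.5936$. Poisson decisions give about $1.1275$. As $m_0$ grows, the synchronous schedule approaches this value from above and the optimally shifted one approaches it from below. At $m_0=1$ and $\delta=1/2$, formula \eqref{eq:offset1} gives $1.066$, while \eqref{eq:printed} gives $1.085$.

\begin{table}[h]
\caption{Average AuD for $\lambda=1$ and $\mu=2$}\label{tab:values}
\centering
\begin{tabular}{cccc}
\toprule
$m_0$ & $\AuD$ at $\delta=0$ & $\delta^*$ & $\AuD$ at $\delta=\delta^*$\\
\midrule
1 & 1.255 & 0.435 & 1.062\\
2 & 1.160 & 0.233 & 1.111\\
4 & 1.136 & 0.121 & 1.123\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
In a stable $D/M/1$ queue, the long-run mean age at phase $s$ is $s+e^{-\theta s}/(\lambda(1-\rho_1))$. A periodic schedule whose rate is an integer multiple of $\lambda$ averages this function over equally spaced phases, and a Poisson schedule averages it over the whole period. The function is strictly convex and takes the same value at both ends of the period. Thus the synchronous schedule is the trapezoidal rule for the Poisson average, which explains why it is worse. Shifting the decisions by $\delta^*$ reverses the comparison.

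\appendices

\section{Proof of Theorem \ref{thm:poisson}}\label{apx:poisson}
\begin{IEEEproof}
Take i.i.d.\ Poisson processes $\Pi_k$ of rate $\nu$ on $[0,\infty)$, independent of the queue. Put a decision at $t_{k-1}'+y$ for each $y\in\Pi_k\cap[0,Y_k)$. Given the queue, these epochs form a Poisson process of rate $\nu$, so this construction realizes the model.

Let $N_k$ be the number of decisions in the $k$-th interval. The sum of their ages and the area under the age curve are
\[
R_k=\!\!\sum_{y\in\Pi_k\cap[0,Y_k)}\!\!(T_{k-1}+y),\quad
Q_k=\int_0^{Y_k}\!(T_{k-1}+y)\,\mathrm{d}y.
\]
Changing finitely many terms, we may take $(T_{k-1},Y_k)$ to be stationary and ergodic. Since $\Pi_k$ has mean measure $\nu\,\mathrm{d}y$,
\[
\E[R_k]=\nu\E[Q_k],\qquad \E[N_k]=\nu\E[Y_k].
\]

We use two standard facts \cite[Ch.~2]{Petersen}. A stationary ergodic sequence paired with an independent i.i.d.\ sequence is stationary and ergodic. The running averages of a nonnegative function of a stationary ergodic sequence converge almost surely to its mean, finite or not (Birkhoff's theorem). They apply to $R_k$, $N_k$, $Q_k$, and $Y_k$.

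At any time in $[t_K',t_{K+1}')$, each of the four accumulated totals lies between its $K$-th and $(K+1)$-th partial sums. Dividing by $K$ and letting $K\to\infty$ gives
\[
\AuD=\frac{\E[R_k]}{\E[N_k]}=\frac{\E[Q_k]}{\E[Y_k]}=\overline{\Delta}.
\]
Finally, $Q_k=T_{k-1}Y_k+Y_k^2/2$, which yields \eqref{eq:poisson}.
\end{IEEEproof}

\section{Proof of Theorems \ref{thm:sync} and \ref{thm:offset}}\label{apx:periodic}
We use the ergodic theorem for Markov chains \cite[Ch.~3]{Bremaud}: if an irreducible chain on a countable set has a stationary distribution $\pi$, then, from any initial state, the running averages of a $\pi$-integrable function converge almost surely to its mean under $\pi$.

\begin{IEEEproof}
For $0\leq s\leq1/\lambda$, let $L_k(s)$ be the number of updates among $1,\dots,k$ that are undelivered at time $t_k+s$. Updates leave in order, so the monitor then holds update $k-L_k(s)$, and
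\begin{equation}\label{eq:age}
\Delta(t_k+s)=s+L_k(s)/\lambda.
\end{equation}

An exponential server removes one update, if there is any, at each point of a Poisson process of rate $\mu$. Hence
\[
L_k(s)=\big(L_k(0)-M_s\big)^+,\qquad L_{k+1}(0)=L_k(1/\lambda)+1,
\]
where $M_s$, the number of points in $(t_k,t_k+s]$, is Poisson with mean $\mu s$ and independent of the past. For fixed $s\in[0,1/\lambda)$, the sequence $(L_k(s))_{k\geq1}$ is therefore a time-homogeneous Markov chain. It is irreducible, since in one step it can rise by one or move to its least state ($1$ if $s=0$, and $0$ otherwise).

To find a stationary distribution, run these dynamics from a random state with $\Pr\{L_k(0)>n\}=\rho_1^n$ for all integers $n\geq0$. Then, for all such $n$,
\begin{equation}\label{eq:tail}
\Pr\{L_k(s)>n\}=\E\big[\rho_1^{\,n+M_s}\big]=\rho_1^n\,e^{-\theta s}.
\end{equation}
At $s=1/\lambda$, this is $\rho_1^{n+1}$ by \eqref{eq:root}, so $L_{k+1}(0)$ has the same law as $L_k(0)$. Thus \eqref{eq:tail} repeats in every period and defines a stationary distribution of $(L_k(s))_{k\geq1}$. Its mean, the sum of \eqref{eq:tail} over $n\geq0$, is $e^{-\theta s}/(1-\rho_1)$. By \eqref{eq:age} and the ergodic theorem, from any initial state and almost surely,
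\begin{equation}\label{eq:phase}
\lim_{K\to\infty}\frac1K\sum_{k=1}^K\Delta(t_k+s)=s+\frac{e^{-\theta s}}{\lambda(1-\rho_1)}.
\end{equation}

The decisions \eqref{eq:epochs} cycle through the $m_0$ phases $s=\delta+i/\nu$, $0\leq i<m_0$. Averaging \eqref{eq:phase} over them and using $w_1^{m_0}=\rho_1$, we get
\begin{align*}
\AuD&=\delta+\frac{m_0-1}{2\nu}+\frac{u_1}{\nu(1-\rho_1)}\sum_{i=0}^{m_0-1}w_1^i\\
&=\delta+\frac{m_0-1}{2\nu}+\frac{u_1}{\nu(1-w_1)}.
\end{align*}
This is \eqref{eq:offset}. For $\delta=0$, we have $u_1=1$, and writing $1/(1-w_1)=1+w_1/(1-w_1)$ gives \eqref{eq:sync}.
\end{IEEEproof}

\end{document}
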